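# Nonconvergence of the Iterates of a Globally Convergent Variable Metric Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the Vlček–Lukšan variable metric method concerns cluster points. We show that it cannot be strengthened to convergence of the iterates, even for convex semialgebraic functions or for polynomials. With the published parameters, stepsize rule and scaling rule, zero tolerance, and a suitable initial matrix, the iterates jump forever among neighborhoods of four points. The cause is the matrix scaling step. For runs with bounded matrices on semialgebraic functions with σ-Hölder gradient, 0 < σ < 1, we find the critical value of the locality exponent ω. Bounded iterates have finite length if ω < 2 + 2σ, and they can cluster on a whole circle if ω > 2 + 2σ.

**Key Words.** Nonsmooth minimization, variable metric methods, bundle methods, semialgebraic functions, counterexamples.

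## 1. Introduction

We study the method of Vlček and Lukšan (Ref. 1) for minimizing a locally Lipschitz function $f:\mathbb R^N\to\mathbb R$ whose initial level set is bounded. The main theorem of Ref. 1 is about stationarity of the cluster points of the iterates $x_k$. We ask when the sequence itself converges.

Two assumptions usually give such an improvement. The first is convexity, under which the classical bundle methods converge to a single minimizer (Ref. 2). The second is analyticity or semialgebraicity, used through the Kurdyka–Łojasiewicz inequality (Refs. 3–4). This approach covers subgradient-oriented descent (Ref. 5) and bundle methods for weakly convex functions (Refs. 6–7).

The oscillating examples of Refs. 3, 8, and 9 are built outside the semialgebraic class. Those of Refs. 10–11 concern the BFGS method without safeguards on nonconvex functions, and their cluster points are not stationary. In the convex example of Ref. 12, the BFGS iterates converge, but to a wrong point. We know of no earlier example in which a quasi-Newton or bundle method minimizes a convex semialgebraic function with bounded level sets while its iterates fail to converge.

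We show that two features of Ref. 1 destroy convergence, independently of each other. One is the matrix scaling, introduced there for efficiency only. The other is the exponent $\omega$ of the locality measure, for which every value $\omega\ge1$ is admitted.

Section 2 recalls the method. Section 3 gives a convex and a polynomial example in $\mathbb R^4$ for every $\omega\ge2$, including the published value $\omega=2$. Section 4 proves finite length when the matrices are bounded, $f$ is semialgebraic with $\sigma$-Hölder gradient, and $\omega<2+2\sigma$. Section 5 shows, for $\sigma<1$, that the number $2+2\sigma$ cannot be increased, even if the matrix is constant. All examples assume exact arithmetic and zero tolerance, and each uses a particular starting point and initial matrix.

Prescribing a self-similar orbit and then interpolating a function is a technique of Refs. 10–11. The use of a curve of minimizers on level sets and the final summation in Section 4 follow Refs. 3–4.

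## 2. Description of the Method

Iteration $k$ starts with a point $x_k$, a subgradient $\bar g_k$ at $x_k$, an aggregate pair $(\tilde g_k,\tilde\alpha_k)$, a positive-definite matrix $\check H_k$, and a scaling parameter $\mu$. The user chooses $x_1$ and $\check H_1$. Initially, $\mu=1$ and the aggregate pair is $(\bar g_1,0)$. Trial points and their subgradients are denoted by $y_j,g_j$, with $y_1=x_1$. The locality measure is
$$\beta(x,y,g)=\max\big[\,|f(x)-f(y)-(x-y)^Tg|,\ \gamma|x-y|^\omega\big].$$
The following is a summary of Algorithm 2.1 and Section 4 of Ref. 1.

**Safeguards.** If $|\check H_k\tilde g_k|>D$, the matrix is shrunk by the factor $D/|\check H_k\tilde g_k|$. A correction $\varrho I$ is then added if $\tilde g_k^T\check H_k\tilde g_k+2\tilde\alpha_k<\varrho|\tilde g_k|^2$. Once $L$ corrections have been made, it is also added whenever the last attempted update was carried out. With the resulting matrix $H_k$, put
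$$d_k=-H_k\tilde g_k,\qquad w_k=\tilde g_k^TH_k\tilde g_k+2\tilde\alpha_k .$$
We let the method stop only if $w_k=0$.

**Line Search.** The first trial point is $y=x_k+td_k$ with $t=t_I^k\ge t_{\rm aux}$. A descent step to $y$ is taken if
$$f(y)\le f(x_k)-c_Ltw_k. \tag{1}$$
Otherwise, a null step, with $x_{k+1}=x_k$, is taken if $d_k^Tg-\beta(x_k,y,g)\ge-c_Rw_k$ and $t|d_k|\le D$. If both tests fail, other stepsizes are tried; this never happens in our examples. Every descent step satisfies (1). Put $u=g_{k+1}-\bar g_k$.

**After a Null Step.** The new aggregate pair minimizes $g^TH_kg+2\alpha$ over the convex hull of
$$(\bar g_k,0),\qquad (g_{k+1},\beta(x_k,y_{k+1},g_{k+1})),\qquad(\tilde g_k,\tilde\alpha_k).$$
With $v=H_ku-td_k$, the SR1 update $H_k-vv^T/u^Tv$ is made if $\tilde g_k^Tv<0$. Once $L$ corrections have been made, two more conditions are required, one of which is
$$\varrho N\le |v|^2/u^Tv. \tag{2}$$

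**After a Descent Step.** The aggregate pair is reset to $(\bar g_{k+1},0)$. Consider the iterations since the last scaling or the start, including the current one. Suppose that there are at least four, that $\mu>1$ held at two or more of their descent steps, and that now $\mu>C$. Then the matrix is *scaled* to $\mu H_k$, and $\mu$ is replaced by $\sqrt\mu$. Otherwise, the BFGS update is made if $u^Td_k>\varrho$.

**Initial Stepsize.** The bundle consists of the last $N+3$ trial points. Let $\beta_j=\beta(x_k,y_j,g_j)$ and $\psi(t)=\max_j[td_k^Tg_j-\beta_j]$. At the start and after a descent step, $t_I^k$ minimizes
$$\max[(t-t^2/2)d_k^T\tilde g_k,\ \psi(t)]\quad\text{on }[t_{\rm aux},\max[t_{\rm aux},\min[2,B/|d_k|]]].$$
After a null step, it minimizes
$$\max[td_k^T\tilde g_k,\ \psi(t)]-(t^2/2)d_k^T\tilde g_k\quad\text{on }[t_{\rm aux},\max[t_{\rm aux},\min[1,B/|d_k|]]].$$
In Ref. 1, max and min are interchanged in the last interval, which would reduce it to a point; we read this as a misprint. A different rule applies after a descent step with $u=0$, a case that does not occur in our examples.

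**Scaling Parameter.** In each iteration, before the scaling test, one computes
$$s_k=\min\{10^{30},\ \beta_j/d_k^T(g_j-\tilde g_k):\ d_k^Tg_j>\nu_kd_k^T\tilde g_k/2\},$$
where $\nu_k\in\{0,1\}$ depends on the type of step. Our arguments hold for either value. If $s_k<10^{30}$, then $\mu$ becomes $(2\mu+\min[C^2,\max[0.1,s_k]])/3$.

By the *standard parameters* we mean
$$c_L=10^{-4},\quad c_R=0.25,\quad t_{\rm aux}=10^{-10},\quad\varrho=10^{-12},\quad L=1,\quad C=10,$$
with arbitrary $\gamma\in(0,2]$ and $B,D>0$. These cover all experiments of Ref. 1.

**Lemma 2.1.** Let $0<|d_k|\le B$.

(a) If $d_k^T(g_j-\tilde g_k)\le\beta_j$ for all bundle points, then $t_I^k=1$.

(b) If $t_{\rm aux}d_k^Tg_j>\beta_j$ for some bundle point, then $t_I^k=t_{\rm aux}$.

**Proof.** The minimized function is convex, vanishes at $0$, and majorizes $(t-t^2/2)d_k^T\tilde g_k$, whose only minimizer is $1$. In case (a), the two functions agree at $1$. In case (b), the minimized function is positive at $t_{\rm aux}$, so it increases from there on. □

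We call $\beta_j/d_k^T(g_j-\tilde g_k)$ the *ratio* of a bundle point. The point is *idle* if the denominator is nonpositive or the ratio is at least $10^{30}$. Idle points satisfy the inequality in (a) and do not influence $s_k$.

**Remark 2.1.** Replacing $(f,H_k,\gamma)$ by $(hf,H_k/h,h\gamma)$, $h>0$, changes no direction, stepsize, multiplier, or ratio. Only the tests and corrections containing $\varrho$ are affected.

We write $U\lesssim V$ if $U$ is at most a constant multiple of $V$. The class $C^{1,\sigma}$ consists of the functions with locally $\sigma$-Hölder gradient. Basic facts about semialgebraic functions are taken from Ref. 13.

## 3. Nonconvergence Caused by Matrix Scaling

The variables are $x=(\eta,z,\xi)\in\mathbb R\times\mathbb R^2\times\mathbb R$. Scaling enlarges the whole matrix every four iterations, while SR1 updates reduce only its $z$-block. The $\eta$-entry therefore grows, and we make it grow exactly as fast as $\partial f/\partial\eta$ decays. The variable $\xi$ serves only to initialize $\mu$. Lemma 3.1 describes the run, and Lemmas 3.2 and 3.3 supply functions that produce it.

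We construct $f$ for $\gamma\le1/2$ and $\varrho$ replaced by $4\varrho$ in the correction test and by $\varrho/4$ in the BFGS test. By Remark 2.1, the function $4f$ and the matrices $H_k/4$ then serve for the standard parameters.

Let $\theta\approx7.679$ be the positive root of $9\theta^2=4\theta+500$, and let $M=\theta^2\approx58.97$. For $a\in\{3/4,1\}$, put
$$r=aM^2,\qquad p=\tfrac12+\tfrac{1-a}{2r},\qquad \zeta=1-ap,\qquad G={\rm diag}(a,Ma).$$
Given $b\in\mathbb R$ and $z^4\in\mathbb R^2$, define
$$z^1=(1,b),\qquad z^2=(1-r,b),\qquad z^3=(\zeta,b),\qquad z^5=(b,1)/\theta,$$
$$h^1=(1,0),\qquad h^2=(1-M^2,0),\qquad h^3=G^{-1}(z^3-z^4),\qquad h^4=G^{-1}(z^4-z^5).$$
Let $\varphi_i=(z^i)^Th^i/2$ for $i\le4$, and $\varphi_5=1/(2M)$. We require
$$\varphi_3\le0.2,\qquad \varphi_3-\varphi_4\ge0.003,\qquad\varphi_4-\varphi_5\ge0.003, \tag{3a}$$
$$1/2\le h^3_1\le2/3,\qquad|h^3_2|\le0.01,\qquad(h^4)^TGh^4\le1/2. \tag{3b}$$

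Define $\delta$ by $1/(2\delta)=(27M-8)/19\approx83.4$. Fix $\xi_1>0$ with $2\xi_1\le\min[1,B,D]$ and $8\xi_1^2\le\varrho$, and put
$$\xi_k=(-\delta)^{k-1}\xi_1,\qquad q(\xi)=(1+\delta)(\xi^2-\xi_4^2/4)/2 .$$
Finally, let $R=\min[B,D]/4$, let $S(\eta,z_1,z_2,\xi)=(-\eta,z_2,z_1,\xi)$, and set
$$(\eta_1,\dots,\eta_4)=(-2R,-2R,-2R,-R),\qquad(n_1,\dots,n_4)=(0,0,1,3).$$

**Lemma 3.1.** Let $\omega\ge2$, $0<\kappa\le0.01$, and let (3) hold. Suppose that, for all small $\varepsilon>0$, the following hold, the functions being of class $C^1$ near the points named.

(i) At $(-2R,\varepsilon z^1,\xi_k)$, $k\le4$, the function $f$ has value $q(\xi_k)$ and gradient $(0,0,q'(\xi_k))$.

(ii) At $(\eta_i,\varepsilon z^i,\xi_5)$, $i\le4$, both $f$ and $f\circ S$ have value $\varepsilon^2\varphi_i$ and gradient $(-n_i\kappa\varepsilon^2/R,\ \varepsilon h^i,\ 0)$.

Then, for small $\varepsilon$, the run with
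$$x_1=(-2R,\varepsilon z^1,\xi_1),\qquad\check H_1={\rm diag}(R^2/(M\kappa\varepsilon^2),\,Ma,\,a,\,1)$$
has exactly the cluster points $(\pm R,0,\xi_5)$ and $(\pm2R,0,\xi_5)$. Moreover, $f(x_{k+4})=f(x_k)/M$ for $k\ge5$.

**Proof.** In all iterations below, $|d_k|\le\min[B,D]$, $H_k\succeq(3/4)I$, $u\ne0$, and $u^Td_k\le\varrho/4$. Hence no shrinking, correction, or BFGS update takes place.

*Initial Phase.* For $k\le4$, only $\xi$ moves, and $d_k$ has $\xi$-component $-(1+\delta)\xi_k$. A bundle point with $\xi_j\xi_k>0$ is idle. For any other one, $d_k^Tg_j>0$ and $\beta_j=(1+\delta)(\xi_j-\xi_k)^2/2$. Its ratio is
$$|\xi_j-\xi_k|/(2(1+\delta)|\xi_k|),$$
which is smallest, and equal to $1/(2\delta)$, for $j=k-1$. Thus $t_I^k=1$, and the trial point has last coordinate $\xi_{k+1}$. The decrease is at least $\xi_k^2/4$ and $w_k\le2\xi_k^2$, so these are descent steps.

The parameter $\mu$ is updated three times and reaches $(8+19/(2\delta))/27=M$. The fourth iteration therefore ends with a scaling, after which
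$$x=(-2R,\varepsilon z^1,\xi_5),\qquad H={\rm diag}(R^2/(\kappa\varepsilon^2),\,r,\,Ma,\,*),\qquad\mu=\theta. \tag{4}$$
The last entry exceeds $1$ and plays no further role.

*One Block.* We follow four iterations from (4), measuring $z$-vectors in units of $\varepsilon$ and function values in units of $\varepsilon^2$.

The bundle has at most seven points, so it reaches back at most two blocks. A bundle point whose $\eta$ or $\xi$ differs from the current one has $\beta_j$ bounded below independently of $\varepsilon$. The denominator of its ratio is $O(\varepsilon^2)$ in the original units. Such points are therefore idle for small $\varepsilon$. The only other point from an earlier block is the third point of the block before last. It is present in the first iteration only, and its $z$-gradient is $Mh^3$.

*First Iteration.* The direction has the single nonzero component $-r$, in $z_1$. Since $Mh^3_1\ge1$, all bundle points are idle. Hence $t_I=1$, $\mu$ is unchanged, and the trial point is $z^2$. There,
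$$\varphi_2=(M^2-1)(r-1)/2>\varphi_1 .$$
The linearization error is
$$\varphi_1-\varphi_2+r(M^2-1)=prM^2\ge r^2/2.$$
It equals $\beta$, because $\gamma\le1/2$, $\omega\ge2$, and $r\varepsilon\le1$. As $d^Tg-\beta=r(M^2-1)-prM^2>0$, a null step is taken.

The aggregation minimizes $r(1-\lambda M^2)^2+2\lambda prM^2$ over $\lambda\in[0,1]$. This gives $\tilde g=(p,0)$ and $\tilde\alpha=rp(1-p)$. Since $v=(r(1-M^2),0)$, the SR1 update is made. It replaces the entry $r$ by $r/M^2=a$, so the $z$-block becomes $G$.

*Second Iteration.* The direction is $(-ap,0)$. The point $z^1$ is idle. The point $z^2$ has $d^Tg_j>0$ and ratio $M^4/(M^2-1+p)\in(100,10^{30})$. Hence $t_I=1$, and $\mu$ becomes $(2\theta+100)/3$. We have $w\le1+r/2<1800$ and $\varphi_1-\varphi_3\ge0.3$, so a descent step leads to $z^3$.

*Third Iteration.* The direction has $\eta$-component $R$ and $z$-component $-Gh^3$. By (3b),
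$$w=(h^3)^TGh^3+\kappa\le ah^3_1,$$
which makes $z^1$ idle. For $z^2$ we have $d^Tg_j>0$, and the denominator $ah^3_1(M^2-1)+w$ lies in $[1,r]$. Its linearization error is $\varphi_3+\varphi_2+(M^2-1)\zeta$, so $100r<\beta_j<10^8$. Hence $t_I=1$, and $\mu$ becomes $(4\theta+500)/9=M$. By (3a), a descent step leads to $\eta=-R$, $z=z^4$.

*Fourth Iteration.* All bundle points are idle, so $t_I=1$ and $\mu$ is unchanged. The direction has components $3R$ and $-Gh^4$, and $w\le1/2+9\kappa<1$. By (ii) for $f\circ S$, the value at $\eta=2R$, $z=z^5$ is $\varphi_5$. By (3a), a descent step leads there.

Four iterations have now passed, so the matrix is scaled by $M$ and $\mu$ returns to $\theta$. The new state is the image under $S$ of (4), with $\varepsilon/\theta$ in place of $\varepsilon$. The map $S$ is an isometry and (ii) is symmetric, so induction completes the proof. □

**Lemma 3.2.** The hypotheses of Lemma 3.1 are satisfied by a convex semialgebraic function with bounded level sets and minimum value $0$.

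**Proof.** Take $a=3/4$, so that $0.6249<\zeta<0.625$. Let $z^4=(c,0)$ with $c=\zeta/4+b^2/M$. With $\Delta=b^2/(Ma)$, we get
$$h^3=(\zeta-\Delta,\ b/(Ma)),\qquad(h^3)^Tz^1=\zeta,\qquad2\varphi_3=\zeta^2+\Delta(1-\zeta)>\zeta^2, \tag{5}$$
$$h^4=((c-b/\theta)/a,\ -1/(\theta Ma)).$$
The function $b\mapsto\theta c/4-b$ decreases on $[0.30,0.31]$ and has a zero $b_0$ inside. Thus $h^4_1=c$ for $b=b_0$, and $h^4_1>c$ for slightly smaller $b$. At $b_0$,
$$c\approx0.1578,\quad h^3\approx(0.623,0.007),\quad h^4\approx(0.158,-0.003),$$
$$\varphi_3\approx0.1957,\quad\varphi_4\approx0.0124,\quad\varphi_5\approx0.0085,$$
so (3) holds strictly.

Consider the linear forms $\ell_i(z)=(h^i)^Tz/\sqrt{2\varphi_i}$, $i\le4$, and $\ell_{i+4}(z_1,z_2)=\ell_i(z_2,z_1)$. We claim that, for $b$ slightly below $b_0$,
$$\ell_i(z^i)>\ell_j(z^i),\qquad i\le4,\quad j\le8,\quad j\ne i. \tag{6}$$
First let $b=b_0$. Then $\ell_1=z_1$, $\ell_2=-k_2z_1$ with $1<k_2<1.2$, and $\ell_4=z_1-k_4z_2$ with $0<k_4<0.02$. The coefficients of $\ell_3$ lie in $(0.99,1)$ and $(0,0.02)$. Using (5), we find:

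- at $z^1$, $\ell_1=1$ exceeds $\ell_2$, $\ell_4$, and $\ell_3=\zeta/\sqrt{2\varphi_3}$;
- at $z^2$, only $\ell_2$ is positive among the first four forms;
- at $z^3$, $\ell_3=\sqrt{2\varphi_3}>\zeta=\ell_1>\ell_4>\ell_2$;
- at $z^4$, $\ell_4=\ell_1>\ell_3>\ell_2$.

At each $z^i$ we have $|z_2|\le|z_1|/2$ and $\ell_i\ge|z_1|$, whereas $\ell_5,\dots,\ell_8$ are at most $1.2|z_2|+0.02|z_1|<|z_1|$. Decreasing $b$ slightly preserves all strict inequalities. It also gives $\ell_4(z^4)=(ch^4_1)^{1/2}>c=\ell_1(z^4)$. This proves (6).

Put $\chi_i(\eta)=1+n_i\kappa(\eta-\eta_i)/(R\varphi_i)$ and $\chi_{i+4}(\eta)=\chi_i(-\eta)$ for $i\le4$. Define
$$f(\eta,z,\xi)=\max\Big[\,q(\xi),\ |\eta|-3R,\ \max_{i\le8}\ \max_{0\le\lambda\le1}\big(\lambda\ell_i(z)-\lambda^2\chi_i(\eta)/2\big)\Big].$$
This function is convex, semialgebraic, nonnegative, coercive, and invariant under $S$.

For small $\kappa$, all $\chi_i$ are close to $1$ on $[-3R,3R]$. For such $\eta$ and small $z$, the innermost maximum equals $\max[\ell_i(z),0]^2/(2\chi_i(\eta))$. By (6), if $\kappa$ is small enough, only the $i$th of these terms is active near $(\eta_i,\varepsilon z^i,\xi_5)$. Differentiating it gives (ii). Since $q(\xi_k)>0$ for $k\le4$, (i) holds as well. □

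**Lemma 3.3.** A run as in Lemma 3.1 is also produced by a polynomial whose initial level set is bounded.

**Proof.** Take $a=1$, $b=2$, $z^4=(0,2)$, and $\kappa=0.01$. Then $h^3=(1/2,0)$, $\varphi_3=1/8$, $\varphi_4\approx0.0317$, and $(h^4)^TGh^4\approx0.127$, so (3) holds.

We look for $f_0(\eta,z)=z^TQ(\eta)z/2$, with $Q$ a symmetric polynomial matrix, having the data in (ii). At $\eta=-2R$, take $Q={\rm diag}(1,0)$. The vectors $z^1,z^2,z^3$ are pairwise independent, so $Q'(-2R)$ can be chosen to give the three required $\eta$-derivatives. At $\eta=-R$, choose $Q$ with $Qz^4=h^4$ and $Q'$ giving the required derivative. Prescribe the mirrored data at $R$ and $2R$, and use Hermite interpolation.

Next, let $\chi$ and $\hat q$ be polynomials in $\xi$ with the following values and derivatives. At $\xi_1,\dots,\xi_4$, $\chi$ agrees to first order with $0$, and $\hat q$ with $q$. At $\xi_5$, $\chi$ agrees to first order with $1$, and $\hat q$ with $0$. Then $P=\chi f_0+\hat q$ satisfies (i) and (ii). Fix a run given by Lemma 3.1.

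Except for the first four, its trial points lie on eight lines, along each of which $P$ tends to $+\infty$ in both directions. Let $\Sigma$ be the product of the squared distances to these four points and eight lines. The closed set $Z=\{P\le P(x_1)\}$ meets $\{\Sigma=0\}$ in a bounded set. The minimum of $\Sigma$ on $Z\cap\{|x|=t\}$, where defined, is thus a positive semialgebraic function of large $t$. It is therefore at least $t^{-l}$ for some integer $l\ge1$.

Consequently, $f=P+(1+|x|^2)^l\Sigma$ has a bounded initial level set. It has the same values and gradients as $P$ at all trial points. □

Together with Remark 2.1, the three lemmas prove the first main result.

**Theorem 3.1.** Let the parameters be standard and $\omega\ge2$. There are a function $f$ on $\mathbb R^4$, a point $x_1$ with bounded level set, and a diagonal matrix $\check H_1$ such that $f(x_k)\to0$ R-linearly and $\{x_k\}$ has four cluster points. The function can be chosen in either of the following ways:

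(a) convex and semialgebraic, with $\min f=0$;

(b) a polynomial.

In both cases, $f$ is of class $C^1$ near all trial points, every line search accepts the unit stepsize at once, and the safeguards are never active.

## 4. Convergence with Bounded Matrices

In this section, $f$ is of class $C^1$, the initial level set is bounded, and the run contains infinitely many descent steps. (Otherwise, $x_k$ changes only finitely often.) The parameters and the rules for $t_I^k$ and $\mu$ may be any admitted in Ref. 1.

We use the following facts from Ref. 1. The sequences $\{y_k\}$ and $\{g_k\}$ are bounded (Lemma 3.4). When there are infinitely many descent steps, all cluster points are stationary (proof of Theorem 3.2). By Lemma 3.1 and relation (19) there, $u^Tv>0$ in every SR1 update, and there are convex weights $\lambda_j$ with
$$\tilde g_k=\sum\lambda_jg_j,\qquad w_k\ge\varrho|\tilde g_k|^2,\qquad w_k\ge2\gamma\sum\lambda_j|y_j-x_k|^\omega. \tag{7}$$

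**Lemma 4.1.** If scaling and shrinking occur only finitely often, then $\{H_k\}$ is bounded.

**Proof.** We have $\nabla f(x_k)\to0$, and $\{d_k\}$ is bounded by the safeguards. Hence $u^Td_k\to0$ along the descent steps, and there are only finitely many BFGS updates. Eventually the matrix changes only through corrections and through SR1 updates, which lower its trace.

If there are finitely many corrections, we are done. Otherwise, from some late correction on, $H_k\succeq\varrho I$, and corrections occur only after SR1 updates. By (2), such a pair of operations does not increase the trace. □

Let $X$ be a closed ball containing all trial points, and let $f^*=\lim f(x_k)$. For $x\in X$, define
$$W(x)=\min\Big\{\Big|\sum\lambda_j\nabla f(y_j)\Big|^2+\sum\lambda_j|y_j-x|^\omega\Big\},$$
where the minimum is over finitely many arbitrary points $y_j\in X$ and convex weights. By Carathéodory's theorem, $N+2$ points suffice.

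**Lemma 4.2.** Let $f\in C^{1,\sigma}$ be semialgebraic, $0<\sigma\le1$, and $2\le\omega<2+2\sigma$. There is $\theta\in(0,1)$ such that $(f(x)-f^*)^\theta\lesssim W(x)^{1/2}$ whenever $x\in X$ and $f(x)-f^*$ is positive and small.

**Proof.** Let $\Omega(\tau)$ be the minimum of $W$ on $X\cap\{f=f^*+\tau\}$. It is bounded, and minimizers $x(\tau),y_j(\tau),\lambda_j(\tau)$ can be chosen semialgebraically. Put
$$g_j=\nabla f(y_j),\qquad p=\sum\lambda_jg_j,\qquad\delta_j=|x-y_j|,\qquad e_j=f(x)-f(y_j)-g_j^T(x-y_j).$$
By its Puiseux expansion, a bounded semialgebraic function $U$ is differentiable for small $\tau>0$, with $\tau|U'|\lesssim\min[|U|,\tau^\kappa]$ for some $\kappa\in(0,1)$.

Since $f(x(\tau))=f^*+\tau$, differentiation gives $e_j'=1-g_j^Tx'-(g_j')^T(x-y_j)$. Multiplying by $\tau\lambda_j$ and summing, we obtain
$$\tau\lesssim\tau^\kappa|p|+\sum\lambda_j(|e_j|+|g_j|\delta_j).$$
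Jensen's inequality gives $\sum\lambda_j\delta_j^t\le\Omega^{t/\omega}$ for $0<t\le\omega$. Furthermore, $|p|\le\Omega^{1/2}$, $|e_j|\lesssim\delta_j^{1+\sigma}$, and, since $\sigma/\omega\le1/2$,
$$|g_j|\le|p|+\sum_i\lambda_i|g_j-g_i|\lesssim\Omega^{\sigma/\omega}+\delta_j^\sigma .$$
Therefore $\tau\lesssim\tau^\kappa\Omega^{1/2}+\Omega^{(1+\sigma)/\omega}$. The claim follows with $\theta=\max[1-\kappa,\ \omega/(2+2\sigma)]$. □

**Theorem 4.1.** Let $f\in C^{1,\sigma}$ be semialgebraic, $0<\sigma\le1$, with bounded initial level set, and let $1\le\omega<2+2\sigma$. If $\{H_k\}$ is bounded, or if scaling and shrinking occur only finitely often, then $\sum|x_{k+1}-x_k|<\infty$.

**Proof.** We may assume that there are infinitely many descent steps and, by Lemma 4.1, that $\{H_k\}$ is bounded. Define $W$ with the exponent $\max[\omega,2]$. By (7), $W(x_k)\lesssim w_k$.

Put $\tau_k=f(x_k)-f^*>0$. Since $|d_k|^2\le\|H_k\|w_k$, inequality (1) and Lemma 4.2 give, for large $k$,
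$$|x_{k+1}-x_k|\lesssim(\tau_k-\tau_{k+1})w_k^{-1/2}\lesssim(\tau_k-\tau_{k+1})\tau_k^{-\theta}\lesssim\tau_k^{1-\theta}-\tau_{k+1}^{1-\theta}.$$
Summation completes the proof. □

In particular, for $\omega<4$, no example like Theorem 3.1(b) exists without infinitely many scalings.

## 5. Sharpness of the Bound on the Locality Exponent

We now construct a run with a constant matrix, in which each descent step is preceded by $n$ null steps. These draw the trial points so close to the basic point that the distance term in $\beta$ is negligible. The last aggregate is nearly tangent to a circle. Lemma 5.1 constructs the data, Lemma 5.2 interpolates them, and Theorem 5.1 follows the run. Auxiliary letters are defined afresh.

Fix $0<\sigma<1$ and $\omega>2+2\sigma$. For integers $q\ge4$ and $n\ge8$, put
$$m_j=2q+3j,\qquad m=m_{n-1},\qquad r=m-q-1.$$
Take $q$ large, and let $n$ be the largest integer with $\sigma r\le q$. Then $n\to\infty$ and $r/q\to1/\sigma$ as $q\to\infty$, so we can arrange that
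$$\sigma r\le q,\qquad\omega(q-1)>2q+3,\qquad\omega r>2m. \tag{8}$$

Write $\mathbb R^5=\mathbb C\times Z$, where $Z=\mathbb C\times\mathbb R$, with the real inner product $\langle\cdot,\cdot\rangle$. Let $T_\vartheta$ multiply both complex coordinates by $e^{i\vartheta}$. Its generator $J$ multiplies them by $i$ and annihilates the real coordinate.

All quantities below are functions of a small $\tau\ge0$. With $K=q+2m$, define vectors in $Z$ by
$$c=\zeta_0=(\tau^q,\tau^{q+1}),\qquad\zeta_n=0,$$
$$\zeta_j=\tau^{m_j}\big((K+1+i)\tau^{-q},\,-K\tau^{-q-1}\big),\qquad0<j<n.$$
Let $\pi_j=\langle c,\zeta_j\rangle$. Then $\pi_0=\tau^{m_0}(1+\tau^2)$ and, for $0<j<n$,
$$\pi_j=\tau^{m_j},\qquad\langle c',\zeta_j\rangle=-2m\tau^{m_j-1},\qquad\langle c,J\zeta_j\rangle=-\tau^{m_j}. \tag{9}$$
The basic point, its value, and its gradient are
$$Y_0=(1+\tau,0),\qquad F_0=\tau^m+\tau^{m+2},\qquad G_0=P_0=(b_0,c),\quad b_0=F_0'.$$
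Let $t_j=t_{\rm aux}$ for $j\le7$, and $t_j=1$ for $j\ge8$. Given complex functions $b_j$ and real functions $\kappa_j$, $1\le j\le n$, put
$$P_j=(b_j,\zeta_j),\qquad A_j=\langle P_j,G_0-P_j\rangle,\qquad A_0=0,$$
$$Y_j=Y_0-t_jP_{j-1},\qquad F_j=F_0+t_j\pi_{j-1},\qquad G_j=G_0+\kappa_j(P_j-G_0).$$
The $Y_j$ will be the trial points, and $(P_j,A_j)$ the aggregate pairs.

**Lemma 5.1.** There are analytic semialgebraic functions $b_j=O(\tau^{m_{j-1}-1})$ and $\kappa_j=2+O(\tau)$ such that
$$F_0-F_j-\langle G_j,Y_0-Y_j\rangle=\kappa_jA_j,\qquad1\le j\le n, \tag{10}$$
$$\langle G_j,Y_j'\rangle=F_j',\qquad\langle G_j,JY_j\rangle=0,\qquad0\le j\le n, \tag{11}$$
$${\rm Re}\,b_n=(m+2)\tau^{m+1}(1+O(\tau)),\qquad{\rm Im}\,b_n=\tfrac12\tau^m(1+O(\tau)). \tag{12}$$
For small $\tau>0$, one has $A_j>0$ and $|P_{j-1}|^\omega=o(A_j)$ for $j\ge1$, and
$$\langle P_j,P_l\rangle+A_l\ge\langle P_j,G_0\rangle,\qquad0\le l\le j\le n. \tag{13}$$

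**Proof.** For $j=0$, (11) is immediate. Suppose that $b_{j-1}=O(\tau^{2q-1})$ is known. Write $e=m_{j-1}$, $t=t_j$, $\kappa=\kappa_j$, and $b_j=\tau^{e-1}b$.

For bounded $(\kappa,b)$, the first component of $G_j$ is $O(\tau^{e-1})$, and the second is $(1-\kappa)c+\kappa\zeta_j$. Also, $\zeta_j=O(\tau^{e+2-q})$, $\zeta_{j-1}=O(\tau^q)$, and $A_j=\pi_j+O(\tau^{e+4})$. Hence (10) and (11) take the form
$$(\kappa-2)\pi_{j-1}=O(\tau^{e+2}),$$
$$\kappa({\rm Re}\,b_j-F_0')=t\langle c',\zeta_{j-1}\rangle-t(\kappa-2)\langle c,\zeta_{j-1}'\rangle+O(\tau^{e+1}),$$
$$\kappa(1+\tau)\,{\rm Im}\,b_j=t(1-\kappa)\langle c,J\zeta_{j-1}\rangle+O(\tau^{e+2}).$$
The remainders are polynomials in $\kappa$, ${\rm Re}\,b$, ${\rm Im}\,b$ with analytic semialgebraic coefficients. No derivatives of the unknowns occur.

Divide the equations by $\tau^e$, $\tau^{e-1}$, and $\tau^{e-1}$. At $\tau=0$, they determine in turn $\kappa=2$, ${\rm Re}\,b$, and ${\rm Im}\,b$, and the Jacobian is triangular and nonsingular. The implicit function theorem yields $\kappa_j$ and $b_j$.

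For $j=n$, we have $t=1$ and $\zeta_n=0$, and each remainder gains a factor $\tau^2$. Thus $\kappa_n=2+O(\tau^4)$. By (9), ${\rm Re}\,b_n=F_0'-m\tau^{m-1}+O(\tau^{m+3})$, and (12) follows. Consequently,
$$A_j=\tau^{m_j}(1+O(\tau))\quad(0<j<n),\qquad A_n=\big(m(m+2)-\tfrac14\big)\tau^{2m}(1+O(\tau)). \tag{14}$$
Since $P_{j-1}=O(\tau^{m_{j-1}-q-1})$, (8) gives $|P_{j-1}|^\omega=o(A_j)$.

Finally, (13) is an equality for $l=0$ and $l=j$. For $0<l<j$, we have $P_j=O(\tau^{m_l+2-q})$ and $G_0-P_l=O(\tau^q)$, so (13) follows from (14). □

We use the following case of Theorem 1.2 of Ref. 14. Let $E\subset\mathbb R^N$ be compact and semialgebraic, and let $f:E\to\mathbb R$ and $g:E\to\mathbb R^N$ be semialgebraic. Suppose that, for $u,v\in E$,
$$|g(u)-g(v)|\lesssim|u-v|^\sigma,\qquad|f(u)-f(v)-\langle g(v),u-v\rangle|\lesssim|u-v|^{1+\sigma}. \tag{15}$$
Then $f$ has a semialgebraic $C^{1,\sigma}$ extension to $\mathbb R^N$ with gradient $g$ on $E$.

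**Lemma 5.2.** For small $\tau_0$, let $E_j=\{T_\vartheta Y_j(\tau):0\le\tau\le\tau_0,\ \vartheta\in\mathbb R\}$. The data $f=F_j(\tau)$ and $g=T_\vartheta G_j(\tau)$ are well defined on $E=\bigcup_{j=0}^nE_j$ and satisfy (15).

**Proof.** Let $\Pi$ be the projection on the first complex coordinate. Since $\Pi Y_j=1+\tau+O(\tau^{2q-1})$, the parameters $(\tau,e^{i\vartheta})$ of a point $u\in E_j$ are Lipschitz functions of $\Pi u$. Taylor's formula in these parameters and (11) give (15) within each $E_j$, even with $\sigma=1$.

Next, let $v\in E_l$ and $v^*\in E_j$, $j\ne l$, have the same parameters. The vectors $\zeta_0,\dots,\zeta_{n-1}$ vanish to distinct orders, all at most $r$, and $b_i=o(|\zeta_i|)$ for $i<n$. Therefore
$$\tau^r\lesssim|v-v^*|,\qquad|\Pi v-\Pi v^*|=o(|v-v^*|).$$
The definitions give $|F_j-F_l|\le|c|\,|v-v^*|$. Moreover, by (8),
$$|c|+|G_j|+|G_l|\lesssim\tau^q\lesssim|v-v^*|^\sigma .$$
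So (15) holds for the pair $v^*,v$.

For arbitrary $u\in E_j$, we have
$$|u-v^*|\lesssim|\Pi u-\Pi v^*|\le|u-v|+o(|v-v^*|).$$
For small $\tau_0$, the triangle inequality then gives $|u-v^*|+|v^*-v|\lesssim|u-v|$. Combining the estimates for $u,v^*$ and for $v^*,v$ proves (15) for $u,v$. The case $u=v$ shows that the data are consistent. □

**Theorem 5.1.** Let the parameters be standard, $0<\sigma<1$, $\omega>2+2\sigma$, and $\check H_1=(\varrho/2)I$. There are a semialgebraic function $f\in C^{1,\sigma}$ on $\mathbb R^5$ with bounded level sets and a point $x_1$ such that $H_k$ is constant and the cluster points of $\{x_k\}$ form a circle.

**Proof.** *The Matrices.* A correction in the first iteration gives $H_1=hI$ with $h=3\varrho/2$. If $H_k=hI$ and $\tilde g_k^Tv<0$, then
$$h\,u^Tv=|v|^2-th\,\tilde g_k^Tv>|v|^2,$$
so (2) fails. Hence no SR1 update is made. All gradients and directions below are arbitrarily small, which excludes BFGS updates and shrinking. No further correction is triggered, since $h>\varrho$. We shall see that $\mu\le3$, which excludes scaling.

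By Remark 2.1, we may therefore compute with $H_k=I$ and $h\gamma$ in place of $\gamma$, and divide the resulting function by $h$.

*The Function.* Fix a small $\tau_1>0$ and then a much smaller $\varepsilon>0$. Put $g_1=-\varepsilon(0,c(\tau_1))$ and $x_1=Y_0(\tau_1)+g_1$. Then $x_1\notin E$. Add this point to $E$, with value $F_0(\tau_1)+|g_1|^2$ and gradient $g_1$; (15) remains valid.

Extend the data to $\mathbb R^5$. Using a semialgebraic $C^2$ cutoff that equals $1$ near the data, replace the extension by $|x|^2$ outside a large ball. The first iteration is a unit descent step to $Y_0(\tau_1)$, with $s_1=10^{30}$.

*The Null Steps.* Suppose that a descent step has led to $T_\vartheta Y_0(\tau)$. After a rotation, we may take $\vartheta=0$. We claim that the $j$th following iteration, $j\le n$, is a null step with trial point $Y_j$ and new aggregate pair $(P_j,A_j)$. Suppose that this holds for the earlier indices, so that the direction is $d=-P_{j-1}$. We first determine the stepsize.

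If $j\le7$, the bundle still contains the trial point $y^-$ that preceded the descent step. In the first cycle, $y^-=x_1$, its locality measure is $o(\varepsilon)$, and $d^Tg^-=\varepsilon\pi_{j-1}$.

In later cycles, $y^-$ is the previous $Y_n$. By (12), the last descent step changed $\tau$ by $O(\tau^{m+1})$, $\vartheta$ by $O(\tau^m)$, and $f$ by $O(\tau^{2m})$. Also,
$$\langle G_n,P_n\rangle=|P_n|^2-(\kappa_n-1)A_n=O(\tau^{2m}).$$
By (8), (10), and (14), the locality measure of $y^-$ is thus $O(\tau^{2m})$, while $d^Tg^-=\pi_{j-1}(1+o(1))$. In both cases, Lemma 2.1(b) gives $t_I=t_{\rm aux}$.

If $8\le j\le n+1$, the bundle contains only points $Y_l$ with $l<j$. Their locality measures are $\beta_l=\kappa_lA_l$, with $\beta_0=0$. By (13),
$$\beta_l+\langle P_{j-1},G_l\rangle\ge\langle P_{j-1},G_0\rangle\ge|P_{j-1}|^2,$$
and Lemma 2.1(a) gives $t_I=1$.

For $j\le n$, the trial point is therefore $Y_j$, where $F_j>F_0$. By Lemma 5.1, $\beta=\kappa_jA_j$, and (10) yields
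$$d^TG_j-\beta=\pi_{j-1}+(1/t_j-1)\kappa_jA_j>0.$$
So a null step is taken.

The pair $(P_j,A_j)$ is the convex combination of $(G_0,0)$ and $(G_j,\kappa_jA_j)$ with weight $1/\kappa_j$ on the latter. It solves the aggregation problem if each of the three vertices $(g,\alpha)$ satisfies
$$\langle P_j,g\rangle+\alpha\ge|P_j|^2+A_j=\langle P_j,G_0\rangle.$$
Equality holds for these two vertices, and (13) covers the third. The optimal pair is unique, by strict convexity in $g$. This proves the claim.

*The Scaling Parameter.* After a descent step, $y^-$ has $d^Tg^->0$ and ratio $o(1)$. After the $j$th null step, $Y_j$ has $d^TG_j=(\kappa_j-1)A_j-|P_j|^2>0$ and ratio $\kappa_j/(\kappa_j-1)\le3$. Hence $s_k\le3$ for $k\ge2$, and $\mu\le3$ throughout.

*The Descent Step.* After the $n$th null step, the trial point is
$$Y_0-P_n=(1+\tau-b_n,0)=T_{\vartheta^+}Y_0(\tau^+).$$
By (12),
$$\tau^+=\tau-(m+2)\tau^{m+1}(1+O(\tau)),\qquad\vartheta^+=-\tfrac12\tau^m(1+O(\tau)). \tag{16}$$
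The function decreases by $m(m+2)\tau^{2m}(1+O(\tau))$, whereas
$$w=|P_n|^2+2A_n=\big(2m(m+2)-\tfrac14\big)\tau^{2m}(1+O(\tau)).$$
Thus (1) holds. Moreover, $u\ne0$, because the last component of the gradient changes. The cycle now repeats.

By (16), the successive values of $\tau$ decrease to $0$. Hence $\sum\log(\tau/\tau^+)=\infty$, that is, $\sum\tau^m=\infty$. The accumulated angle therefore tends to $-\infty$, while its increments tend to $0$. The set of cluster points is $\{(e^{i\vartheta},0):\vartheta\in\mathbb R\}$. □

**Remark 5.1.** Three cases are not decided here: bounded matrices with $\omega=2+2\sigma$, bounded matrices with $\sigma=1$ and $\omega>4$, and unbounded matrices with $\omega<2$. We also do not claim that the examples are stable under perturbations or that they can be started from $\check H_1=I$.
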